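\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\operatorname{op}}}
\newcommand{\X}{\bm{X}}

\title{A Short Proof of the Non-asymptotic Prediction Bound for\\ Growing-dimensional Partially Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For partially functional linear models (PFLM) whose slope function lies in a reproducing kernel Hilbert space (RKHS), Zhang and Lei gave an explicit high-probability bound on the excess prediction risk of penalized least squares. We give a short, self-contained proof of their theorem with the same assumptions, constants and probability. The proof uses two lemmas. The first bounds the in-sample error by an orthogonal projection. The second passes from the sample to the population, and it needs only a fourth moment because squares are nonnegative. No concentration inequality or operator perturbation bound is quoted. The argument also removes one of the two sample size conditions, and it gives prediction consistency with $p$ scalar covariates as soon as $p^2=o(n)$.
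\end{abstract}

\section{Introduction}\label{sec-1}

Regression on a curve-valued predictor is a basic problem of functional data analysis. The slope function is usually estimated either through functional principal components \citep{hall2007} or by penalization in an RKHS \citep{cai2012}. When scalar covariates are recorded together with the curve, one arrives at the PFLM of \cite{shin2009},
\begin{equation}\label{model}
Z=\X^{T}\bm\alpha_0+\int_{\mathcal T}Y(t)\beta_0(t)\,\mathrm dt+\varepsilon .
\end{equation}
Here $\X\in\mathbb R^p$ and the process $Y$ are independent and centered, and the data are $n$ independent copies $(Z_i,\X_i,Y_i)$ of $(Z,\X,Y)$.

For the RKHS estimator, \cite{tong2018} treat the purely functional model under an effective dimension condition, and \cite{cui2020} obtain rates for the PFLM. \cite{lv2023} study a different estimator with an additional $\ell_1$ penalty. Our subject is the main theorem of \citet[Theorem 1]{zhang2020}, an upper bound on the excess prediction risk in which every constant is explicit and $p$ may grow with $n$.

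The only earlier proof of that theorem known to us is the original one. It starts from two coupled normal equations and substitutes bounds back and forth between them. It uses a Hilbert space Bernstein inequality for the functional covariance, an entropy-method inequality for the cross-covariance, and an entrywise Bernstein inequality with an inverse perturbation bound for the multivariate covariance. A second-order resolvent expansion and an inequality for fractional powers of operators then connect empirical and population quantities.

Several related analyses supply ideas that we use. Projecting out unpenalized covariates goes back to \cite{frisch1933} and is standard for partial splines \citep{wahba1990}. The closest use to ours is by \cite{bing2026}, who bound the expected \emph{in-sample} risk of kernel ridge regression with a linear part; see also \cite{takhanov2026}. \cite{mourtada2022} give an elementary analysis of ridge regression, and we bound the empirical effective dimension by concavity as they do. Their result is in expectation, with bounded covariates that are all penalized. Rescaling by a regularized covariance is standard \citep{caponnetto2007,hsu2014}. That least squares needs only the lower tail of the sample covariance, and that this tail is sub-Gaussian under weak moment conditions, is the theme of \cite{oliveira2016}; see \cite{zhivotovskiy2021} for a dimension-free version. Those two papers use a variational method and assume an $L^4$--$L^2$ equivalence, which is not available here. Our Lemma \ref{lem-tail} instead combines the martingale decomposition of \cite{yurinskii1974} with the bound of \cite{maurer2003} for nonnegative variables.

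The contributions of this paper are the following.
\begin{itemize}
\item We prove the theorem of Zhang and Lei, with its stated constants, from two elementary lemmas. One lower bound for the joint design replaces the three covariance estimates, the substitution argument and the operator inequalities.
\item We apply this lower bound at a regularization level larger than the one used by the estimator. This makes the proof work for every value of the tuning constant. By Pythagoras' theorem, the enlargement does not affect the parametric term.
\item The same proof gives a smaller bound under fourth moments of $\X$. Consistency then requires $p^2=o(n)$, where the earlier condition was $p^7\log^6p=o(n)$ together with a restriction on the effective dimension.
\end{itemize}

Section \ref{sec-2} fixes the notation and the estimator. Section \ref{sec-3} states the assumptions, the two lemmas and the results. Section \ref{sec-4} contains the proofs, and Section \ref{sec-5} concludes.

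\section{Preliminaries}\label{sec-2}

\subsection{Notations and Definitions}

Let $\mathcal T\subset\mathbb R$ be compact. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$, of Euclidean spaces, and of their direct sums. The rank-one operator $V\otimes V$ maps $u$ to $\ip Vu V$ and has Hilbert--Schmidt norm $\|V\|^2$.

Let $K$ be a continuous reproducing kernel on $\mathcal T$, with integral operator $L_K$ and with RKHS $\mathcal H(K)$ dense in $L^2(\mathcal T)$. Then $L_K^{1/2}$ is an isometry from $L^2(\mathcal T)$ onto $\mathcal H(K)$. The slope $\beta_0$ belongs to $\mathcal H(K)$, and we write
\[
\beta_0=L_K^{1/2}f_0,\qquad \kappa:=\op{L_K^{1/2}},\qquad U:=L_K^{1/2}Y,\qquad U_i:=L_K^{1/2}Y_i .
\]
Model \eqref{model} becomes $Z=\X^T\bm\alpha_0+\ip U{f_0}+\varepsilon$. Put
\[
D:=\E(\X\X^T),\qquad T:=\E(U\otimes U),
\]
and let $\lambda_{\max}$ be the largest eigenvalue of $D$. The operator $T$ is the sandwich operator $L_K^{1/2}L_CL_K^{1/2}$, where $L_C$ is the covariance operator of $Y$. It has an orthonormal eigenbasis $\{\varphi_k\}$ with eigenvalues $\tau_k=\E\ip U{\varphi_k}^2$. Its effective dimension is
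\[
D(\lambda):=\Tr\big((T+\lambda I)^{-1}T\big)=\sum_k\frac{\tau_k}{\tau_k+\lambda}.
\]

\subsection{The Penalized Least Squares for PFLM}

For $\lambda>0$, let $(\hat{\bm\alpha}_n,\hat f_n)$ be any minimizer over $\mathbb R^p\times L^2(\mathcal T)$ of
\begin{equation}\label{pls}
\frac1n\sum_{i=1}^n\big(Z_i-\X_i^T\bm\alpha-\ip{U_i}f\big)^2+\lambda\|f\|^2 .
\end{equation}
The fitted rule is $\hat\eta_n=\X^T\hat{\bm\alpha}_n+\ip U{\hat f_n}$ and the true rule is $\eta_0=\X^T\bm\alpha_0+\ip U{f_0}$. The risk $\mathcal E(\eta)$ is the mean squared error of $\eta$ on a new observation. For $(a,g)\in\mathbb R^p\times L^2(\mathcal T)$, define
\[
Q(a,g):=\E\big(\X^Ta+\ip Ug\big)^2=a^TDa+\ip g{Tg},\qquad
Q_n(a,g):=\frac1n\sum_{i=1}^n\big(\X_i^Ta+\ip{U_i}g\big)^2 .
\]
The cross term in $Q$ vanishes because $\X$ and $Y$ are independent and centered. With $\hat a:=\hat{\bm\alpha}_n-\bm\alpha_0$ and $\hat g:=\hat f_n-f_0$, conditionally centered noise gives
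\[
\mathcal E(\hat\eta_n)-\mathcal E(\eta_0)=Q(\hat a,\hat g).
\]

\section{The Analysis and Main Results}\label{sec-3}

\subsection{The Analysis}

The assumptions are those of \cite{zhang2020}, except that we do not need the empirical covariance matrix of $\X$ to be invertible.

\begin{ass}\label{ass-1}
The matrix $D$ is positive definite.
\end{ass}
\begin{ass}\label{ass-2}
For all $j\le p$ and all integers $k\ge1$, $\E X_j^{2k}\le(2k-1)!!\,M_1^{2k}$ and $\E X_j^2\le v^2$.
\end{ass}
\begin{ass}\label{ass-3}
Almost surely $\|Y\|\le M_2$, and hence $\|U\|\le R:=\kappa M_2$.
\end{ass}
\begin{ass}\label{ass-4}
$\E(\varepsilon\mid\X,Y)=0$ and $\E(\varepsilon^2\mid\X,Y)\le\sigma^2$.
\end{ass}
\begin{ass}\label{ass-5}
There are $c>0$ and $0<\theta\le1$ such that $D(\lambda)\le c\lambda^{-\theta}$ for all $\lambda>0$.
\end{ass}

\begin{rem}\label{rem-1}
The constants of \cite{zhang2020} are computed under the standing convention $\kappa,M_2>1$ of their Remark 1. Accordingly we take $R\ge1$ in Theorem \ref{thm-1}. No other result below uses this convention.
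\end{rem}

The first lemma controls the error on the observed design. The free weight $s$ multiplies only the functional part of the bound.

\begin{lemma}\label{lem-in}
Suppose Assumptions \ref{ass-3} and \ref{ass-4} hold. Let $\lambda>0$, $s\ge1$ and $\delta_3,\delta_4\in(0,1)$. With probability at least $1-\delta_3-\delta_4$,
\[
Q_n(\hat a,\hat g)+s\lambda\|\hat g\|^2\le\frac{p\sigma^2}{n\delta_4}+s\left(\sqrt\lambda\,\|f_0\|+\sigma\sqrt{\frac{D(\lambda)}{n\delta_3}}\right)^2 .
\]
\end{lemma}

The second lemma says that an empirical quadratic form is unlikely to fall far below its mean. For $\delta\in(0,1)$, put
\[
\rho_\delta:=1+\sqrt{2\log(1/\delta)} .
\]

\begin{lemma}\label{lem-tail}
Let $V,V_1,\dots,V_n$ be i.i.d.\ elements of a separable Hilbert space with $q:=\E\|V\|^4<\infty$. With probability at least $1-\delta$, simultaneously for all $u$,
\[
\E\ip Vu^2\le\frac1n\sum_{i=1}^n\ip{V_i}u^2+\rho_\delta\sqrt{\frac qn}\,\|u\|^2 .
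\]
\end{lemma}

\subsection{Main Results}

To state the theorem compactly, we abbreviate
\[
b:=\omega^{-1}+\omega^{-\frac{1+\theta}2}\sqrt c,\qquad
\Gamma:=1+2R^2b\log\frac2{\delta_1},\qquad
w:=R\Big(v+8M_1\log^{1/2}\frac p{\delta_2}\Big).
\]
The constants of \cite{zhang2020}, with their numbering, are then
\begin{gather*}
c_4=\tfrac32w\op{D^{-1}},\qquad
c_5=\frac{3\sqrt p\,\sigma v\op{D^{-1}}}{2\sqrt{\delta_4}},\qquad
c_6=\|f_0\|+\frac{2pR(v+M_1)c_5}{\omega}\log\frac{2p}{\delta_2}+\frac{\sigma b}{\sqrt{\delta_3}},\\
c_7=\Gamma\|f_0\|,\qquad
c_8=\frac{\Gamma^2\sigma b}{\sqrt{\delta_3}},\qquad
c_9=\frac{\Gamma w(2c_4c_6+c_5)}{\sqrt\omega},\\
N_1=24p\op{D^{-1}}\big(48p\op{D^{-1}}M_1^4+M_1^2\big)\log\frac{2p^2}{\delta_5},\\
N_2=\left[\frac{12p^2R^2(v+M_1)^2\op{D^{-1}}}{\omega}\log^3\Big(\frac{2p}{\delta_2}\Big)\log\Big(\frac{2p}{\delta_5}\Big)\right]^{\frac{1+\theta}\theta}.
\end{gather*}

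\begin{theorem}[Zhang and Lei]\label{thm-1}
Suppose Assumptions \ref{ass-1}--\ref{ass-5} hold. Let $\delta_1,\delta_3,\delta_4,\delta_5\in(0,1)$, $\delta_2\in(0,2e^{-1})$, $\omega>0$ and $\lambda=\lambda_n:=\omega n^{-\frac1{1+\theta}}$. If $n\ge\max\{N_1,N_2\}$, then with probability at least $1-\sum_{i=1}^5\delta_i$,
\begin{equation}\label{ZL}
\mathcal E(\hat\eta_n)-\mathcal E(\eta_0)\le
\frac{2\lambda_{\max}(2c_4c_6+c_5)^2+2c_9^2}{n}
+4(c_7+c_8)c_9\sqrt\omega\,n^{-\frac{2+\theta}{2+2\theta}}
+2(c_7+c_8)^2\omega\,n^{-\frac1{1+\theta}} .
\end{equation}
\end{theorem}

We obtain Theorem \ref{thm-1} by substituting $\lambda_n$ into the following bound, which the two lemmas give directly.

\begin{theorem}\label{thm-2}
Suppose Assumptions \ref{ass-1}, \ref{ass-3} and \ref{ass-4} hold and $m:=\E(\X^TD^{-1}\X)^2<\infty$. Let $\lambda>0$ and $\delta,\delta_3,\delta_4\in(0,1)$, and put
\[
s:=1+\frac{\rho_\delta^2R^2D(\lambda)}{n\lambda}.
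\]
If $n\ge48m\rho_\delta^2$, then with probability at least $1-\delta-\delta_3-\delta_4$,
\begin{equation}\label{main}
\mathcal E(\hat\eta_n)-\mathcal E(\eta_0)\le\frac{2p\sigma^2}{n\delta_4}+2s\left(\sqrt\lambda\,\|f_0\|+\sigma\sqrt{\frac{D(\lambda)}{n\delta_3}}\right)^2 .
\end{equation}
\end{theorem}

The Cauchy--Schwarz inequality bounds $m$ in terms of the coordinates:
\begin{equation}\label{m}
m\le\op{D^{-1}}^2\E\|\X\|^4\le p^2\op{D^{-1}}^2\max_j\E X_j^4 .
\end{equation}

\begin{corollary}\label{cor}
Suppose Assumptions \ref{ass-1} and \ref{ass-3}--\ref{ass-5} hold with $R,\sigma,c,\theta$ fixed, and that $\|f_0\|$, $\op{D^{-1}}$ and $\max_j\E X_j^4$ remain bounded as $n\to\infty$. If $p^2=o(n)$ and $\lambda=\omega n^{-\frac1{1+\theta}}$ with $\omega$ fixed, then
\[
\mathcal E(\hat\eta_n)-\mathcal E(\eta_0)=O_P\big(p/n+n^{-\frac1{1+\theta}}\big)=o_P(1).
\]
\end{corollary}

Indeed, for fixed $\delta$, \eqref{m} shows that $n\ge48m\rho_\delta^2$ for all large $n$. Moreover $D(\lambda)/(n\lambda)\le c\omega^{-1-\theta}$, so $s$ is bounded and the last term of \eqref{main} is $O(\lambda)$. Corollary 3 of \cite{zhang2020} requires $p^7\log^6p=o(n)$ and $\theta>2/5$, whereas Corollary \ref{cor} allows every $\theta\in(0,1]$.

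\begin{rem}
Our proof never estimates the cross-covariance $G_n:g\mapsto n^{-1}\sum_i\ip{U_i}g\X_i$, and this matters for the stated constants. In the version we follow, Lemma 2 of \cite{zhang2020} asserts that $\sqrt n\op{G_n}\le w$ with probability at least $1-\delta_2$, which fails for large $p$. Take $\X\sim N(0,I_p)$ and $Y=\pm M_2\psi$, with a fair random sign and $\psi$ a leading unit eigenfunction of $L_K$. Then $\sqrt n\op{G_n}/R$ has the $\chi_p$ distribution, while $w/R=1+8\log^{1/2}(p/\delta_2)$. The proof below shows that \eqref{ZL} is nevertheless true as stated.
\end{rem}

\section{Proofs of the Theorems and Key Lemmas}\label{sec-4}

We deduce Theorem \ref{thm-1} from Theorem \ref{thm-2}, then Theorem \ref{thm-2} from the lemmas, and finally prove the lemmas.

\subsection{Proof of Theorem \ref{thm-1}}

Take $\delta:=\max\{\delta_1,\delta_5\}$ and $y:=2\log(1/\delta)$, so that $\rho_\delta=1+\sqrt y$. Since $\sqrt y\le y+\frac14$ and $\log4>\frac54$,
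\[
\rho_\delta\le\tfrac54+y\le2\log\frac2{\delta_1},\qquad
\rho_\delta^2\le2+2y\le4\log\frac2{\delta_5}.
\]
By \eqref{m} and $\E X_j^4\le3M_1^4$,
\[
48m\rho_\delta^2\le576\,p^2\op{D^{-1}}^2M_1^4\log\frac2{\delta_5}\le N_1\le n .
\]
Hence \eqref{main} holds with probability at least $1-\sum_{i=1}^5\delta_i$. We compare its two terms with \eqref{ZL}.

Both $\lambda_{\max}$ and $v^2$ are at least the smallest eigenvalue $1/\op{D^{-1}}$ of $D$. Therefore $p\sigma^2/\delta_4\le\lambda_{\max}c_5^2$.

Assumption \ref{ass-5} gives $D(\lambda_n)/(n\lambda_n)\le c\omega^{-1-\theta}\le b^2$. As $R\ge1$, it follows that $s\le1+\big(2Rb\log(2/\delta_1)\big)^2\le\Gamma^2$. Consequently
\[
\mathcal E(\hat\eta_n)-\mathcal E(\eta_0)
\le\frac{2\lambda_{\max}c_5^2}n+2\Gamma^2\Big(\|f_0\|+\frac{\sigma b}{\sqrt{\delta_3}}\Big)^2\lambda_n
\le\frac{2\lambda_{\max}c_5^2}n+2(c_7+c_8)^2\lambda_n .
\]
This is \eqref{ZL} with the nonnegative constants $c_4,c_6,c_9$ replaced by zero, so it implies \eqref{ZL}. The condition $n\ge N_2$ was not used. \hfill$\square$

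\subsection{Proof of Theorem \ref{thm-2}}

Let $J:=T+2s\lambda I$, and apply Lemma \ref{lem-tail} in $\mathbb R^p\oplus L^2(\mathcal T)$ to
\[
V:=\big(D^{-1/2}\X,\;J^{-1/2}U\big),\qquad \|V\|^2=\X^TD^{-1}\X+\ip U{J^{-1}U}.
\]
Write $2s\lambda=\lambda+\nu$, where $\nu=\lambda+2\rho_\delta^2R^2D(\lambda)/n$. Using $\|U\|\le R$ and $(\tau_k+\lambda+\nu)^2\ge4\nu(\tau_k+\lambda)$, we get
\[
\E\ip U{J^{-1}U}^2\le R^2\E\|J^{-1}U\|^2
=R^2\sum_k\frac{\tau_k}{(\tau_k+\lambda+\nu)^2}
\le\frac{R^2D(\lambda)}{4\nu}\le\frac n{8\rho_\delta^2}.
\]
Since also $m\le n/(48\rho_\delta^2)$, the triangle inequality in $L^2(P)$ gives
\[
\rho_\delta\sqrt{\frac{\E\|V\|^4}n}\le\frac1{\sqrt{48}}+\frac1{\sqrt8}<0.145+0.354<\frac12 .
\]
For $u=(D^{1/2}a,J^{1/2}g)$ we have $\ip Vu=\X^Ta+\ip Ug$ and $\|u\|^2=Q(a,g)+2s\lambda\|g\|^2$. Thus, with probability at least $1-\delta$, all pairs $(a,g)$ satisfy
\[
Q(a,g)\le Q_n(a,g)+\tfrac12\big(Q(a,g)+2s\lambda\|g\|^2\big),
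\quad\text{that is,}\quad
Q(a,g)\le2\big(Q_n(a,g)+s\lambda\|g\|^2\big).
\]
Take $(a,g)=(\hat a,\hat g)$. Lemma \ref{lem-in} and a union bound give \eqref{main}. \hfill$\square$

\subsection{Proofs of the Key Lemmas}

\subsubsection{Proof of Lemma \ref{lem-in}}

Define vectors in $\mathbb R^n$ by
\[
\mathbb Xa:=n^{-1/2}(\X_i^Ta)_{i\le n},\qquad
\mathbb Ug:=n^{-1/2}(\ip{U_i}g)_{i\le n},\qquad
\bm e:=n^{-1/2}(\varepsilon_i)_{i\le n}.
\]
Let $\Pi$ be the orthogonal projection onto the range of $\mathbb X$, and put $B:=(I-\Pi)\mathbb U$ and $A:=B^*B+\lambda I$. At $(\bm\alpha_0+a,f_0+g)$ the criterion \eqref{pls} equals
\[
\|\Pi(\mathbb Xa+\mathbb Ug-\bm e)\|^2+\|Bg-(I-\Pi)\bm e\|^2+\lambda\|f_0+g\|^2 .
\]
For every $g$, some $a$ makes the first term zero. So that term vanishes at $(\hat a,\hat g)$, and $\hat g$ minimizes the sum of the other two. Since $B^*\Pi=0$, these two facts read
\[
\mathbb X\hat a+\mathbb U\hat g=\Pi\bm e+B\hat g,\qquad A\hat g=B^*\bm e-\lambda f_0 .
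\]
The vectors $\Pi\bm e$ and $B\hat g$ are orthogonal. Using $s\ge1$ and $\op{A^{-1/2}}\le\lambda^{-1/2}$, we obtain
\begin{align}
Q_n(\hat a,\hat g)+s\lambda\|\hat g\|^2
&=\|\Pi\bm e\|^2+\|B\hat g\|^2+s\lambda\|\hat g\|^2
\le\|\Pi\bm e\|^2+s\|A^{1/2}\hat g\|^2\notag\\
&\le\|\Pi\bm e\|^2+s\big(\sqrt\lambda\,\|f_0\|+\|A^{-1/2}B^*\bm e\|\big)^2 .\label{pyth}
\end{align}

Given the predictors, the coordinates of $\bm e$ are independent and centered, with variances at most $\sigma^2/n$. With $h(x):=x/(x+\lambda)$, this gives
\[
\E\|\Pi\bm e\|^2\le\frac{p\sigma^2}n,\qquad
\E\|A^{-1/2}B^*\bm e\|^2\le\frac{\sigma^2}n\E\Tr h(B^*B).
\]
The function $h$ is concave and increasing, and $\E\|B\varphi_k\|^2\le\E\|\mathbb U\varphi_k\|^2=\tau_k$. Apply Jensen's inequality first to the expansion of the unit vector $\varphi_k$ in an eigenbasis of $B^*B$, and then to the expectation:
\[
\E\Tr h(B^*B)=\sum_k\E\ip{\varphi_k}{h(B^*B)\varphi_k}
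\le\sum_k\E h\big(\|B\varphi_k\|^2\big)\le\sum_kh(\tau_k)=D(\lambda).
\]
By Markov's inequality, with probability at least $1-\delta_3-\delta_4$ we have both $\|\Pi\bm e\|^2\le p\sigma^2/(n\delta_4)$ and $\|A^{-1/2}B^*\bm e\|^2\le\sigma^2D(\lambda)/(n\delta_3)$. Inserting these in \eqref{pyth} proves the lemma. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem-tail}}

We may assume $q>0$. Let $S:=\E(V\otimes V)$ and
\[
F:=\sup_{\|u\|\le1}\Big\{n\ip u{Su}-\sum_{i=1}^n\ip{V_i}u^2\Big\}.
\]
By homogeneity, it suffices to show that $F\le\rho_\delta\sqrt{nq}$ with probability at least $1-\delta$.

We have $0\le F\le\|\sum_i(S-V_i\otimes V_i)\|_{\rm HS}$. The summands are independent and centered, and each has expected squared Hilbert--Schmidt norm at most $q$. Hence $\E F\le\sqrt{nq}$.

Let $F^{(k)}$ be the same supremum with the term $\ip{V_k}u^2$ deleted, so that $0\le F^{(k)}-F\le\|V_k\|^2$. Write $\E_k$ for conditional expectation given $V_1,\dots,V_k$, and put
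\[
\zeta_k:=\E_k\big(F^{(k)}-F\big)\in\big[0,\|V_k\|^2\big].
\]
Since $F^{(k)}$ does not involve $V_k$, we have $\E_kF^{(k)}=\E_{k-1}F^{(k)}$, and therefore
\[
\Delta_k:=\E_kF-\E_{k-1}F=\E_{k-1}\zeta_k-\zeta_k .
\]
Now $\E_{k-1}\zeta_k^2\le q$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Together with $1+x\le e^x$, this gives for every $t>0$
\[
\E_{k-1}e^{t\Delta_k}\le e^{t\E_{k-1}\zeta_k}\Big(1-t\E_{k-1}\zeta_k+\frac{t^2q}2\Big)\le e^{t^2q/2}.
\]
As $F-\E F=\sum_k\Delta_k$, successive conditioning yields $\E e^{t(F-\E F)}\le e^{nt^2q/2}$. Markov's inequality with $t=\sqrt{2\log(1/\delta)/(nq)}$ shows that, with probability at least $1-\delta$,
\[
F\le\E F+\sqrt{2nq\log(1/\delta)}\le\rho_\delta\sqrt{nq}. \tag*{$\square$}
\]

\section{Conclusions and Future Studies}\label{sec-5}

The prediction bound of Zhang and Lei follows from a projection on the observed design and one lower-tail estimate for the joint predictor. The proof uses only fourth moments of the scalar covariates, and it uses the independence of $\X$ and $Y$ only through their being uncorrelated. The minimax lower bound of \cite{zhang2020} and their separate bounds for the two parameters are different statements, which we have not reproved.

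Two questions remain natural. The condition $p^2=o(n)$ comes from measuring $\X$ by the fourth moment of its norm, and the results of \cite{oliveira2016} suggest that $p=o(n)$ should suffice under a moment equivalence for $\X$. It would also be interesting to find an equally short argument when $\bm\alpha$ carries a sparsity penalty, since the projection step is then unavailable.

\end{document}
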